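# Linked MLE: The Exact Sample Complexity of Top-$K$ Ranking at Each Score Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the top-$K$ items in the Bradley–Terry–Luce model, where each pair of items is observed with probability $p$ and then compared $L$ times. The known thresholds for this problem describe the least favorable scores with a given gap between ranks $K$ and $K+1$.

We determine the threshold of every individual score vector of bounded dynamic range, up to a factor $1\pm\epsilon$ and including its dependence on the error probability. It is given by an explicit separation measure. Below the threshold, even a scheme that knows the scores up to relabeling fails. Above it, a single nearly linear-time scheme, *Linked MLE*, succeeds without knowing them. The scheme computes coordinate-wise MLEs and then corrects the items with unusual sets of opponents by single-linkage clustering. The results hold for all $K$, all $L$, and $np\ge c_0\log n$ with any fixed $c_0>0$, so they include disconnected comparison graphs.

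**Keywords:** Bradley–Terry–Luce model, top-$K$ ranking, instance optimality, sharp threshold, single linkage

## 1 Introduction and Motivation

Tournaments, crowdsourced surveys and leaderboards all select a few winners from noisy comparisons of pairs. Usually only a small fraction of the pairs is observed, so one would like to know exactly how much data the selection requires.

Chen and Suh (2015) answered this up to constants for the Bradley–Terry–Luce (BTL) model with random sampling. Let $\Delta_K$ be the normalized gap between the $K$th and $(K+1)$th scores. They showed that if $np\ge C\log n$ and
$$npL\Delta_K^2\ge C\log n$$
for a large constant $C$, then a nearly linear-time scheme finds the top-$K$ set. They also showed that some score vector with this gap needs that many comparisons. Chen, Gao and Zhang (2022) later found the best worst-case constant when $np/\log n\to\infty$.

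A worst-case threshold can be far from the truth for the scores at hand, because it treats every item as a close competitor. The real difficulty depends on how many items lie at each distance from the boundary. When $np$ is of order $\log n$, it also depends on the rare items that meet unusually few opponents. This raises two questions: (a) what is the exact threshold of a given score vector? (b) can one efficient scheme attain all these thresholds without knowing the scores?

### 1.1 Main Contributions

We answer both questions for scores of bounded dynamic range, which is the setting of Chen and Suh.

First, we introduce a separation measure $\Gamma_K(\delta)$ that depends on the whole score vector and on the target error probability $\delta$. Error probability $\delta$ is attainable if $\Gamma_K(\delta)\ge1+\epsilon$ and unattainable if $\Gamma_K(\delta)\le1-\epsilon$. The lower bound holds even for an oracle that knows the multiset of scores.

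Second, the upper bound is attained by one nearly linear-time scheme that knows neither the scores nor $\delta$. Thus advance knowledge of the scores is worth at most a factor $1+\epsilon$ in the number of comparisons. We need neither a large constant in $np\ge C\log n$ nor any restriction on $L$.

### 1.2 Prior Art

After Chen and Suh (2015), the minimax order was shown to be attained by spectral ranking and by the regularized MLE (Jang et al., 2016; Chen et al., 2019). The closest work is that of Chen, Gao and Zhang (2022). For a gap $\Delta$ in log-scores, they locate the minimax threshold at
$$npL\Delta^2=2V\big(\sqrt{\log K}+\sqrt{\log(n-K)}\big)^2,$$
where $V$ is an explicit worst-case variance. Their upper bound needs $np/\log n$ to be large. Their converse assumes $np/\log n\to\infty$ and $L\gtrsim\log^8n$. Later work treats entrywise expansions (Gao et al., 2023), semi-random graphs (Yang et al., 2024) and general graphs (Han et al., 2026; Yang and Ma, 2026). It does not give sharp recovery thresholds for individual score vectors.

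Our benchmark, an oracle facing randomly labeled items, is the one used by Chen et al. (2017). Under strong stochastic transitivity, they show that the best ratio to the oracle's sample complexity is $\sqrt n$ up to logarithms. For the BTL model on the complete graph, Huber (1963) showed that counting wins is optimal among label-invariant rules. That argument needs all items to have the same schedule. Goldberger and Rudi (2026) give instance-dependent results for adaptive sampling.

Several ingredients come from earlier work. Sample splitting followed by coordinate-wise MLEs is the plan of Chen and Suh. Our divergence is the analogue of the Chernoff–Hellinger divergence of Abbe and Sandon (2015). Sharp boundaries for unequal signal strengths appear in multiple testing (Abraham et al., 2024). Our initialization uses a level-set argument related to those of Han et al. (2023) and Yang and Ma (2026), and a surrogate likelihood, as do Han et al. (2026). Single linkage is classical (Hartigan, 1981). To our knowledge, the threshold $\Gamma_K(\delta)=1$ and the use of linkage to attain it are new.

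### 1.3 Organization and Notation

Section 2 describes the model, Section 3 states the limits, and Section 4 presents the scheme. Section 5 lists open problems. The upper and lower bounds are proved in Appendices A and B. Appendix C collects auxiliary facts and proves the corollaries.

We write $[n]=\{1,\dots,n\}$, $\phi(x)=\log(1+e^x)$ and $\sigma=\phi'$. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the Euclidean (or operator) norm and the $\ell_1$ norm.

## 2 Problem Setup

**Comparison Model and Assumptions.** Fix constants $\kappa>1$ and $c_0>0$.

- *Preference scores.* The items have scores $w_1\ge\dots\ge w_K>w_{K+1}\ge\dots\ge w_n$, where $1\le K<n$. We put $\theta_i=\log w_i$. A common shift of the $\theta_i$ does not change the model.
- *Comparison graph.* Each pair belongs to the edge set $\mathcal E$ independently with probability $p$. We put $d=np$ and assume $d\ge c_0\log n$.
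- *Repeated comparisons.* Each edge $(i,j)$ carries $L\ge1$ independent comparisons, each won by $i$ with probability $w_i/(w_i+w_j)=\sigma(\theta_i-\theta_j)$. The fraction won by $i$ is $y_{ij}=1-y_{ji}$.
- *Dynamic range.* We assume $w_1/w_n\le\kappa$ and put $B=\log\kappa$.

**Performance Metric.** Items are indexed by rank only in the analysis. A scheme $\psi$ sees them under uniformly random labels, and $P_{\rm e}(\psi)$ is the probability that it fails to output the set of labels of $[K]$. The *oracle error* is
$$P^*_{\rm e}(w)=\inf_\psi P_{\rm e}(\psi),$$
where $\psi$ may be randomized, computationally unbounded, and designed for this particular $w$. Our upper bound also holds for each fixed labeling.

## 3 Instance-wise Ranking Limits

For $i\le K<j$ and $\lambda\in[0,1]$, define
$$D_\lambda(i,j)=-\sum_{k=1}^n\log\left(1-p+p\left[\frac{w_i^\lambda w_j^{1-\lambda}+w_k}{(w_i+w_k)^\lambda(w_j+w_k)^{1-\lambda}}\right]^L\right).\tag{1}$$
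This is the Chernoff divergence between the records of two players of scores $w_i$ and $w_j$ against random opponents.

It has to be weighed against the number of competitors. Let $m_i=K+1-i$ for $i\le K$ and $m_j=j-K$ for $j>K$. These are the distances in rank to the boundary. The separation measure is
$$\Gamma_K(\delta)=\min_{i\le K<j}\ \min_{\substack{h_1,h_2\ge0\\h_1+h_2=\log(1/\delta)}}\ \sup_{0<\lambda<1}\ \frac{D_\lambda(i,j)}{\lambda(\log m_i+h_1)+(1-\lambda)(\log m_j+h_2)}.\tag{2}$$
An error involves one item on each side of the boundary, and $(h_1,h_2)$ divides its improbability between the two sides.

Fix $\epsilon\in(0,1)$. There are constants $n_0,\delta_0,c_1>0$, depending only on $(\epsilon,\kappa,c_0)$, such that the next three results hold whenever
$$n\ge n_0,\qquad e^{-c_1np}\le\delta\le\delta_0.\tag{3}$$

**Theorem 1 (Identifiability).** *There is a scheme $\psi$, depending on neither $w$ nor $\delta$ and running in time $O((n+|\mathcal E|)\log(nL))$, such that*
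$$\Gamma_K(\delta)\ge1+\epsilon\quad\Longrightarrow\quad P_{\rm e}(\psi)\le\delta.$$

The scheme is given $p,L,K,\epsilon,\kappa,c_0$ and the averages $y_{ij}$. Time is counted in operations on real numbers. The converse holds at the same score vector and the same $\delta$.

**Theorem 2 (Oracle Lower Bounds).**

*(a) If $\Gamma_K(\delta)\le1-\epsilon$, then $P^*_{\rm e}(w)>\delta$.*

*(b) Suppose that some $i\le K<j$ satisfy $D_\lambda(i,j)\le(1-\epsilon)(\lambda\log m_i+(1-\lambda)\log m_j)$ for all $\lambda\in[0,1]$. Then $P^*_{\rm e}(w)\to1$ as $\max(m_i,m_j)\to\infty$, uniformly in $n,p,L,K,w$.*

The two theorems give a statement that does not mention $\Gamma_K$.

**Corollary 3.** *There is a scheme as in Theorem 1 with the following property for every $w$. If $P^*_{\rm e}(w)\le\delta$ at sampling rate $p\le1/(1+\epsilon)$, then the scheme has error at most $\delta$ at sampling rate $(1+\epsilon)p$.*

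On denser graphs the measure simplifies. Let $I=pL\sum_kw_Kw_k/(w_K+w_k)^2$ be the Fisher information at the boundary.

**Corollary 4.** *If $np/\log(n/\delta)\to\infty$, then $\min\{\Gamma_K(\delta),2\}=\min\{\widetilde\Gamma_K(\delta),2\}+o(1)$, where*
$$\widetilde\Gamma_K(\delta)=\min_{i\le K<j}\ \min_{\substack{h_1,h_2\ge0\\h_1+h_2=\log(1/\delta)}}\frac{I\,(\theta_i-\theta_j)^2}{2\big(\sqrt{\log m_i+h_1}+\sqrt{\log m_j+h_2}\big)^2}.\tag{4}$$

The following remarks illustrate the results. Write $\Delta=\theta_K-\theta_{K+1}$.

- **Worst-case limits.** Taking $\lambda=1/2$ gives $\Gamma_K(n^{-2})\gtrsim np\min(1,L\Delta^2)/\log n$. Since $\Delta\ge(w_K-w_{K+1})/w_1$, Theorem 1 contains the identifiability theorem of Chen and Suh. For scores with two values and $\log(1/\delta)=o(\log n)$, formula (4) gives $I\Delta^2\sim2(\sqrt{\log K}+\sqrt{\log(n-K)})^2$. This agrees with Chen, Gao and Zhang.

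- **Individual versus worst-case scores.** If the log-scores are equally spaced, the minimum in (4) is at $(K,K+1)$ and the threshold is $I\Delta^2\sim4\log(1/\delta)$. The factor $\log n$ disappears.

- **Bottlenecks away from the boundary.** Let $K=1$, with $m$ items at distance $\Delta$ below the winner and all others at distance $\Delta'>\Delta$. For $\log(1/\delta)=o(\log m)$, formula (4) gives $I\sim2\max\{\Delta^{-2}\log m,\ \Delta'^{-2}\log n\}$. The gap $\Delta$ need not be the limiting factor.

- **Sparse graphs.** Let $K=1$, $w_2=\dots=w_n$, $np=a\log n$, $L\to\infty$ and $L\Delta^2\to8\Lambda$. Then $D_\lambda\sim(1-e^{-\lambda(1-\lambda)\Lambda})\,a\log n$, and $\Gamma_K(\delta)\to a\Lambda$ for fixed $\delta$. The winner can be found when $a\Lambda>1$, even if $a<1$ and the graph has many isolated vertices.

- **The range of $\delta$.** For $p\le1/2$, items $K$ and $K+1$ are both isolated with probability at least $e^{-4np}$. Hence $P_{\rm e}^*(w)\ge\frac12e^{-4np}$, and the lower limit in (3) has the right form.

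## 4 Ranking Scheme: MLE Meets Single Linkage

The scheme has three stages. It first uses a small fraction of the edges to estimate the scores of a large *panel* of items. It then rates every item against the panel. Finally, it revises the ratings of items whose opponents are not a representative sample of the panel.

### 4.1 Algorithm: Linked MLE

The parameters are two small constants $\alpha,\eta$ and an iteration count $T$. Put $N=\lceil2B/\eta\rceil$ and $\rho=\eta^3$. Let $\tilde\sigma$ equal $\sigma$ on $[-B,B]$ and continue along the tangent lines outside this interval.

**Splitting.** Put each edge in $\mathcal E^{\rm init}$ independently with probability $\eta$, and in $\mathcal E^{\rm main}$ otherwise.

**Stage 1: the panel.** In the graph $\mathcal E^{\rm init}$, repeatedly delete a vertex whose current degree is below $\eta d/2$. The surviving set $S$ is the panel. (If it is empty, output any $K$ items.) Let $d_{\max}$ be the largest degree within $S$. Starting from $\vartheta=0$, perform $T$ simultaneous updates
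$$\vartheta_k\leftarrow\vartheta_k-\frac{G_k(\vartheta)}{d_{\max}},\qquad G_k(\vartheta)=\sum_{l\in S:(k,l)\in\mathcal E^{\rm init}}\big(\tilde\sigma(\vartheta_k-\vartheta_l)-y_{kl}\big),\qquad k\in S.\tag{5}$$
Let $\hat\theta$ be the result, clipped to $[-B,B]$. Cut $[-B,B]$ into $N$ equal intervals with midpoints $u_1,\dots,u_N$. *Bin $b$* consists of the panel items whose estimate lies in interval $b$. Let $\bar v_b$ be its size divided by $n$.

**Stage 2: coordinate-wise MLEs.** For every item $i$, compute
$$x_i=\arg\max_{t\in[-B,B]}\sum_{k\in S:(i,k)\in\mathcal E^{\rm main}}\big(y_{ik}t-\phi(t-\hat\theta_k)\big)\tag{6}$$
by bisection, to accuracy $1/(n\sqrt L)$. If the sum is empty, set $x_i=0$. Let $d_{ib}$ be the number of opponents in (6) that belong to bin $b$. Represent item $i$ by the point
$$z_i=(\sqrt L\,x_i,\ v_i)\in\mathbb R^{1+N},\qquad v_i=(d_{ib}/d)_{b\le N}.$$

**Stage 3: linkage.** Partition $\mathbb R^{1+N}$ into a grid of half-open cubes of side $\rho$, called *cells*. Two cells are *adjacent* if their closures meet. A cell with center $(\cdot,v)$ is

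- *thin* if $\|v\|_1\le\alpha$;
- *typical* if $\|v-\bar v\|_1\le10\eta$;
- *atypical* otherwise.

An item has the type of the cell containing its point. Ratings are assigned as follows.

1. A thin item is rated $-\infty$ if $K\le n/2$, and $+\infty$ otherwise.
2. A typical item $i$ is rated $x_i$.
3. An atypical item is *linked* if its cell starts a chain of occupied cells, each adjacent to the next, in which exactly the last cell is not atypical. A linked item copies the rating of any item in the last cell of such a chain. An unlinked item $i$ is rated $x_i$.

**Output** the $K$ items with the highest ratings.

Stages 1 and 2 take time $O((n+|\mathcal E|)(T+\log(nL)))$. Stage 3 is a breadth-first search over at most $n$ occupied cells, each with a bounded number of neighbors, and takes time $O(n\log n)$. Theorem 1 therefore follows from the next result.

**Theorem 5.** *Take $\alpha$ sufficiently small in terms of $\epsilon$, then $\eta$ sufficiently small in terms of $(\alpha,\epsilon,\kappa,c_0)$, and $T=\lceil C_\eta\log(nL)\rceil$ with $C_\eta$ sufficiently large. If (3) holds and $\Gamma_K(\delta)\ge1+\epsilon$, then Linked MLE outputs $[K]$ with probability at least $1-\delta$.*

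### 4.2 Linkage: Correcting Atypical Items

The discussion before Theorem 6 is heuristic and is not used in the proofs. In the sparse example of Section 3, an inferior item with $q$ opponents obtains an estimate above $\theta_1$ with probability about $e^{-q\Lambda}$. Averaging over the degree gives $n^{-a(1-e^{-\Lambda})}$. Sorting the $x_i$ should therefore require $a(1-e^{-\Lambda})>1$, which is more than $a\Lambda>1$.

An oracle does better by discounting items with few opponents. The right discount depends on the unknown scores, and Linked MLE obtains its effect from the points $z_i$. Above the threshold, points from opposite sides of the boundary stay apart, so a chain never changes side. Moreover, an atypical cell has a neighbor that is exponentially more likely. If the first cell contains an item, the second should contain many, and repeating this step produces a chain.

The next theorem makes the last claim precise. From now on, shift the log-scores so that $\sum_{k\in S}\theta_k=0$, which places them in $[-B,B]$. Put
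$$\tau=\frac{\theta_K+\theta_{K+1}}2,\qquad\mu=\sigma'(2B),\qquad C_1=5+\frac1{c_0},\qquad Z=1+\frac{2C_1}{\mu\alpha}.$$

**Theorem 6.** *Choose the parameters as in Theorem 5. There is a constant $c_\eta>0$ such that, for large $n$, with probability at least $1-e^{-c_\eta np}$ every atypical item with $\sqrt L\,|x_i-\tau|\le Z$ is linked.*

### 4.3 Discussion

**Choice of initialization.** A sharp constant allows only a small fraction of the edges to be spent on initialization. The initial graph may then be disconnected even when the full graph is connected. This is why Stage 1 estimates only the panel.

**Size of the constants.** The constants in (3) and in the running time depend poorly on $\epsilon$ and $\kappa$. For example, a cell is adjacent to $3^{N+1}$ cells. We make no claim about performance at moderate $n$.

## 5 Conclusion

For scores of bounded dynamic range and $np\gtrsim\log n$, the equation $\Gamma_K(\delta)=1$ locates the top-$K$ threshold of each score vector, and one nearly linear-time scheme attains it. Our results do not cover a growing dynamic range, degrees $np=o(\log n)$, or the window $|\Gamma_K(\delta)-1|<\epsilon$. It would also be useful to replace the grid in Stage 3 by a more economical construction.

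## Appendix A. Performance Guarantees for Linked MLE

Fix $\alpha\in(0,1/2)$ with $\alpha+2\alpha\log(1/\alpha)\le\epsilon/16$. Constants $C,c$ depend only on $(\epsilon,\kappa,c_0,\alpha)$, while $C_\eta,c_\eta$ may also depend on $\eta$. We choose $\eta$ small, in particular so that $N\rho\le\eta\le\alpha/5$. We then choose $\delta_0$ small and $n_0$ large. We often use $n\le e^{d/c_0}$. Facts (F1)–(F7) are stated in Appendix C.

### A.1 The Panel and the Coordinate-wise MLEs

Let $S_i$ be the panel with $i$ and its $\mathcal E^{\rm init}$-neighbors removed. For $k\in S$, let $r_k=\sqrt L\,|\hat\theta_k-\theta_k|$.

**Lemma 7.** *With probability at least $1-e^{-c_\eta d}$, we have $|S_i|\ge(1-4\eta)n$ for all $i$ and, for each fixed $s\ge0$ and large $n$,*
$$\sum_{k\in S}r_ke^{sr_k}\le C_{\eta,s}\,n/\sqrt d.\tag{7}$$

**Proof.** *The graph.* Let $A$ be the adjacency matrix of $\mathcal E^{\rm init}$. By (F6) and Chernoff's bound, with probability at least $1-e^{-c_\eta d}$ we have $\|A-\mathbb EA\|\le d^{3/4}$, and all degrees are at most $\min(Cd,2\eta n)$.

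Suppose that $\lfloor\eta n\rfloor$ vertices get deleted, and let $X$ be the set of the first $\lfloor\eta n\rfloor$. The deletion rule leaves fewer than $|X|\eta d/2$ edges between $X$ and its complement. The norm bound gives at least $|X|\eta d(1-\eta)-d^{3/4}n$ such edges. This is a contradiction for large $n$. Hence $|S|\ge(1-\eta)n$, and the bound on $|S_i|$ follows.

Let $\mathsf L$ be the Laplacian of the graph induced on $S$. For $f\in\mathbb R^S$ with zero sum,
$$f^\top\mathsf Lf\ge(\eta d/2-d^{3/4})\|f\|^2\ge\eta d\|f\|^2/4.$$
The map $G$ in (5) has coordinate sum zero. It is the gradient of a convex function whose Hessian lies between $\mu\mathsf L$ and $\mathsf L/4$. So $G$ has a unique zero $\theta^\sharp$ with zero sum, and each update shrinks the distance to $\theta^\sharp$ by a factor $1-c_\eta$.

*The exact zero.* Put $\zeta=-G(\theta)$. By the mean value theorem,
$$\sum_{l\in S}A_{kl}\,\omega_{kl}\big[(\theta^\sharp_k-\theta_k)-(\theta^\sharp_l-\theta_l)\big]=\zeta_k$$
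with symmetric weights $\omega_{kl}\in[\mu,1/4]$. Given the graph, $\langle f,\zeta\rangle$ is centered and sub-Gaussian with variance proxy $f^\top\mathsf Lf/(4L)\le Cd\|f\|^2/L$. Union bounds over a $1/2$-net of the sphere and over the coordinates show that, with probability at least $1-e^{-d}$,
$$\|\zeta\|^2\le Cnd/L,\qquad\max_k|\zeta_k|\le Cd/\sqrt L.$$
The vector $r^\sharp=\sqrt L\,|\theta^\sharp-\theta|$ therefore satisfies
$$\|r^\sharp\|^2\le C_\eta n/d,\qquad r^\sharp\le C_2\mathbf 1+\Omega r^\sharp\ \text{ entrywise}.$$
Here $C_2$ is a constant depending on $\eta$, and $\Omega$ is a stochastic matrix with $\Omega_{kl}\le C_\eta A_{kl}/d$.

*Level sets.* For $m\ge0$, let $f_m=(r^\sharp-1-mC_2)_+$. Convexity of $(\cdot)_+$ gives $f_{m+1}\le\Omega f_m$. The support of $f_m$ has size at most $C_\eta n/d$, so
$$\|Af_m\|\le d^{3/4}\|f_m\|+p\sqrt n\,\|f_m\|_1\le2d^{3/4}\|f_m\|.$$
Thus $\|f_{m+1}\|\le C_\eta d^{-1/4}\|f_m\|$, and
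$$\#\{k:r_k^\sharp>2+mC_2\}\le\|f_m\|^2\le(C_\eta d^{-1/4})^{2m}\,C_\eta n/d.$$

The choice of $T$ gives $r_k\le r_k^\sharp+d^{-1/2}$, since clipping cannot increase an error. By Cauchy–Schwarz, the indices with $r_k^\sharp\le2$ contribute at most $C_{\eta,s}n/\sqrt d$ to (7). Summing the last display over $m$, the other indices contribute at most $C_{\eta,s}n/d$ for large $n$. ∎

For the rest of Appendix A, condition on $\mathcal E^{\rm init}$ and its outcomes, and assume the conclusions of Lemma 7. Each remaining pair belongs to $\mathcal E^{\rm main}$ independently with probability
$$p'=\frac{(1-\eta)p}{1-\eta p}\in[(1-\eta)p,\ p].$$
Let $A_{ik}$ now denote the indicator of $(i,k)\in\mathcal E^{\rm main}$. The *row* of item $i$ is $(A_{ik},A_{ik}y_{ik})_{k\in S_i}$, and it determines $z_i$. Each pair appears in at most two rows. Sums over $k$ run over $S_i$. Since $\mathbb Ev_i\le\bar v$ entrywise and $\|\mathbb Ev_i\|_1\ge1-5\eta$,
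$$\|\mathbb Ev_i-\bar v\|_1\le5\eta.\tag{8}$$

Define
$$\xi_{ik}=\sqrt L\,\big(y_{ik}-\sigma(\theta_i-\theta_k)\big),\qquad\beta_i=\sum_kA_{ik}r_k,\qquad\mathcal L_i(t)=L\sum_kA_{ik}\big(y_{ik}t-\phi(t-\theta_k)\big).$$
Let $x_i^\circ$ maximize $\mathcal L_i$ on $[-B,B]$.

Call a row *full* if $\|v_i\|_1\ge\alpha/2$, and *tame* if $\sum_kA_{ik}(1+\xi_{ik}^2)\le C_1d$. Hoeffding's lemma gives $\mathbb Ee^{t\xi_{ik}}\le e^{t^2/8}$, and averaging over $t\sim\mathcal N(0,2)$ gives $\mathbb Ee^{\xi_{ik}^2}\le\sqrt2$. Hence
$$\mathbb P(\text{row }i\text{ is not tame})\le e^{3d-C_1d}\le n^{-1}e^{-2d}.\tag{9}$$
For a full row, $\mathcal L_i$ is strongly concave with modulus $\mu\alpha dL/2$. By (F5),
$$\sqrt L\,|x_i-x_i^\circ|\le\frac{C(\beta_i+1)}d\ \ \text{(full rows)},\qquad\sqrt L\,|x_i^\circ-\theta_i|\le Z-1\ \ \text{(full tame rows)}.\tag{10}$$
The second bound uses $|\mathcal L_i'(\theta_i)|\le\sqrt L\sum_kA_{ik}|\xi_{ik}|\le\sqrt L\,C_1d$.

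**Lemma 8.** *For each fixed $a\ge1$ there is a constant $\nu_0$ such that, for large $n$ and all $\nu\in[\nu_0,ad]$,*
$$\mathbb P\big(\beta_i>\sqrt{\nu d}/a\big)\le e^{-\nu}.$$

**Proof.** Take $s=2a\sqrt{\nu/d}\le2a^{3/2}$. By (7),
$$\log\mathbb Ee^{s\beta_i}\le p\sum_k(e^{sr_k}-1)\le ps\sum_kr_ke^{sr_k}\le C_{\eta,a}\sqrt\nu.$$
Markov's inequality bounds the probability by $\exp(C_{\eta,a}\sqrt\nu-2\nu)$. ∎

### A.2 Proof of Theorem 6

Write $P_i(\mathcal C)=\mathbb P(z_i\in\mathcal C)$.

**Lemma 9.** *If a cell $\mathcal C$ is atypical and $P_i(\mathcal C)\ge n^{-1}e^{-d}$, then some adjacent cell $\mathcal C'$ has $P_i(\mathcal C')\ge e^{c_\eta d}P_i(\mathcal C)$.*

**Proof.** By (8), there is a bin $b$ in which the center of $\mathcal C$ differs from $\mathbb Ev_i$ by more than $5\eta/N$. In particular $p'<1$, since otherwise $v_i$ is deterministic and $P_i(\mathcal C)=0$.

Let $\gamma\le\rho$ be a small constant, chosen below. Consider any possible value $\mathsf a$ of the count vector $dv_i$ that is compatible with $\mathcal C$. Obtain $\mathsf a'$ by moving its $b$th entry $\lfloor\gamma d\rfloor$ steps toward the mean. The direction is the same for all such $\mathsf a$. Throughout the move, the entry stays at distance at least $3\eta d/N$ from the mean.

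For a binomial variable with mean $\bar m$, a step from $m\ge\bar m+1$ to $m-1$ multiplies the probability by at least $m/\bar m$. A step from $m\le\bar m$ to $m+1$ multiplies it by at least $\bar m/(m+1)$. Here $\bar m\le d$, so
$$\mathbb P(dv_i=\mathsf a')\ge(1+3\eta/N)^{\lfloor\gamma d\rfloor}\,\mathbb P(dv_i=\mathsf a).\tag{11}$$

Given the counts, the opponents in each bin form a uniformly random subset of the prescribed size. We can therefore couple the conditional rows given $\mathsf a$ and $\mathsf a'$ so that one is obtained from the other by deleting $\lfloor\gamma d\rfloor$ edges.

Call a row *nice* if it is tame and $\beta_i\le\gamma d$. By (9) and Lemma 8 with $\nu=(2+1/c_0)d$ and large $a$, a row fails to be nice with probability at most $2n^{-1}e^{-2d}\le P_i(\mathcal C)/4$.

Suppose that both coupled rows are nice. Both are full, because $\mathcal C$ is not thin. Evaluate the derivatives of their functions $\mathcal L_i$ at the maximizer for the first row. By (10) and Cauchy–Schwarz, these differ by at most
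$$\sqrt L\sum_{k\text{ deleted}}(|\xi_{ik}|+Z)\le C\sqrt{\gamma L}\,d.$$
By (F5) and (10), the two values of $\sqrt L\,x_i$ differ by at most $C\sqrt\gamma+C/d$. This is at most $\rho$ if $\gamma$ is small and $n$ is large. So if the first point lies in $\mathcal C$, the second lies in the union $\mathcal C^+$ of the cells adjacent to $\mathcal C$. Consequently,
$$\mathbb P(z_i\in\mathcal C\text{ and nice}\mid\mathsf a)\le\mathbb P(z_i\in\mathcal C^+\text{ or not nice}\mid\mathsf a').$$
Combining this with (11) and summing over $\mathsf a$ gives
$$\tfrac34(1+3\eta/N)^{\lfloor\gamma d\rfloor}P_i(\mathcal C)\le P_i(\mathcal C^+)+\tfrac14P_i(\mathcal C).$$
The set $\mathcal C^+$ consists of $3^{N+1}$ cells, so the lemma follows for large $n$. ∎

By (9), all rows are tame except with probability $e^{-2d}$. It therefore suffices to treat the atypical cells that meet
$$\{(z,v):|z-\sqrt L\,\tau|\le Z,\ \|v\|_1\le C_1\}.$$
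There are at most $C_\eta$ of them. Fix one, $\mathcal C$. With probability at least $1-e^{-d}$, no item with $P_i(\mathcal C)<n^{-1}e^{-d}$ falls in it.

For every other item $i$, apply Lemma 9 repeatedly, and let $c'$ denote the constant in that lemma. Since probabilities cannot exceed one, we reach a thin or typical cell within $(1+1/c_0)/c'$ steps. This gives a deterministic chain $\Pi_i$ starting at $\mathcal C$. Each later cell of $\Pi_i$ has $P_i$-probability at least $e^{c'd}P_i(\mathcal C)$.

At most $C_\eta$ different chains can arise. Fix one, $\Pi$, and let $M_\Pi=\sum_{i:\Pi_i=\Pi}P_i(\mathcal C)$.

- If $M_\Pi\le e^{-c'd/2}$, then no item with $\Pi_i=\Pi$ falls in $\mathcal C$, except with probability $e^{-c'd/2}$.
- Otherwise every later cell $\mathcal C'$ of $\Pi$ has $\sum_iP_i(\mathcal C')\ge e^{c'd/2}$. By (F7), it is empty with probability at most $\prod_i(1-P_i(\mathcal C'))^{1/2}\le\exp(-e^{c'd/2}/2)$.

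A union bound over cells and chains proves Theorem 6. ∎

### A.3 Proof of Theorem 5

Let $h=\log(1/\delta)$. We take $c_1\le1/2$, so that $h\le d/2$. The two *sides* are $[K]$ and its complement. The *larger side* is the complement if $K\le n/2$, and $[K]$ otherwise.

Let $n_{ib}$ be the number of elements of $S_i$ in bin $b$. With $F_{p'}$ as in Appendix C, define
$$H_i=\sum_b\max_{0\le\gamma\le Z^2}\{n_{ib}F_{p'}(\gamma)-\gamma d_{ib}\},\qquad R_i=\mathcal L_i(x_i^\circ)-\mathcal L_i(\theta_i).$$
Both are nonnegative. The first measures a shortage of opponents, and the second measures how misleading the outcomes are.

**Lemma 10.** *With probability at least $1-\delta/2-e^{-c_\eta d}$, all rows are tame and the following hold.*

*(i) Every thin item belongs to the larger side.*

*(ii) Every atypical item has $\log m_i>\eta^2d$.*

*(iii) There are $h_1,h_2\ge\eta h$ with $h_1+h_2=h$ such that every full row satisfies*
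$$H_i+R_i\le(1+8\eta)\ell_i,\qquad\beta_i\le\eta^2\sqrt{d\ell_i}.\tag{12}$$
*Here $\ell_i=\log m_i+h_1$ for $i\le K$, and $\ell_i=\log m_i+h_2$ for $i>K$.*

**Proof.** Tameness follows from (9).

(i) We first show that $\log\min(K,n-K)\le(1-\epsilon/4)d$. This is clear if $d\ge2\log n$. Otherwise $p=o(1)$, and the pair $(1,n)$ in (2) gives
$$(1+\epsilon)\log\min(K,n-K)\le-n\log(1-p)=(1+o(1))d.$$
A thin item has at most $2\alpha d$ opponents in its row, while the mean is at least $(1-5\eta)d$. Chernoff's bound with parameter $\log(1/\alpha)$ bounds the probability of this by
$$\exp\{2\alpha d\log(1/\alpha)-(1-5\eta)(1-\alpha)d\}\le e^{-(1-\epsilon/8)d}.$$
A union bound over the smaller side proves (i).

(ii) By (8), an atypical item has $\|v_i-\mathbb Ev_i\|_1\ge4\eta$. Bernstein's inequality for each of the $2^N$ sign patterns bounds the probability of this by $2^Ne^{-4\eta^2d}$. At most $2e^{\eta^2d}$ items have $\log m_i\le\eta^2d$, so a union bound proves (ii).

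(iii) Suppose that the functions $\Lambda_\gamma$ of a finitely valued real variable $X$ are all nondecreasing, or all nonincreasing, and satisfy $\mathbb Ee^{\Lambda_\gamma(X)}=1$. Then
$$\mathbb P\big(\max_\gamma\Lambda_\gamma(X)\ge t\big)\le e^{-t}.$$
Indeed, the event is a half-line in $X$, and Markov's inequality applies to the maximizing $\gamma$ at its endpoint.

This bound applies to each of the $N$ independent terms of $H_i$. Given the opponents, it also applies to the maxima of $\mathcal L_i(t)-\mathcal L_i(\theta_i)$ over $t\ge\theta_i$ and over $t\le\theta_i$, with $X$ the number of wins. Hence
$$\mathbb Ee^{(1-\eta)(H_i+R_i)}\le2\eta^{-N-1}.\tag{13}$$

Let $H_i^{(j)},R_i^{(j)}$ be the same quantities with $j$ removed from $S_i$. They also satisfy (13), and they are independent of $H_j^{(i)},R_j^{(i)}$. We have $H_i\le H_i^{(j)}+Z^2$. For a full tame row, strong concavity gives
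$$dL(x_i^\circ-\theta_i)^2\le CR_i.\tag{14}$$
By concavity, the pair $(i,j)$ contributes at most $A_{ij}|\xi_{ij}|\sqrt L\,|x_i^\circ-\theta_i|\le C\sqrt{R_i}$ to $R_i$. So $(1-\eta)R_i\le R_i^{(j)}+C_\eta$.

Put $J_i=H_i+R_i$ for full tame rows and $J_i=0$ otherwise, and put $q=(1-\eta)^2$. The preceding bounds give $\mathbb Ee^{q(J_i+J_j)}\le C_\eta$ for all $i\ne j$. Let $Y_1$ and $Y_2$ be the maxima of $(J_i-(1+4\eta)\log m_i)_+$ over $i\le K$ and over $i>K$. Since $q(1+4\eta)\ge1+\eta$,
$$\mathbb Ee^{q(Y_1+Y_2)}\le\mathbb E\Big[\Big(1+\sum_{i\le K}\frac{e^{qJ_i}}{m_i^{1+\eta}}\Big)\Big(1+\sum_{j>K}\frac{e^{qJ_j}}{m_j^{1+\eta}}\Big)\Big]\le C_\eta.$$
Thus $Y_1+Y_2\le(1+4\eta)h$, except with probability $C_\eta\delta^{1+\eta}\le\delta/4$. On this event, choose $h_1,h_2$ with sum $h$ and
$$h_s\ge\eta h+\frac{1-2\eta}{1+4\eta}\,Y_s,\qquad s=1,2.$$
This gives the first bound in (12).

Finally, apply Lemma 8 with $\nu=2(h+\log m_i)$ and large $a$. Except with probability $\sum_i(\delta/m_i)^2\le4\delta^2\le\delta/4$, every item has
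$$\beta_i\le\eta^3\sqrt{d(h+\log m_i)}\le\eta^2\sqrt{d\ell_i}.\qquad∎$$

The split $(h_1,h_2)$ is random. This causes no difficulty, because (2) takes a minimum over all splits. On the event of Lemma 10 we have $1\le\ell_i\le(1+1/c_0)d$. By (10) and (12), full rows then satisfy
$$\sqrt{dL}\,|x_i-x_i^\circ|\le\eta\sqrt{\ell_i},\qquad\sqrt L\,|x_i-\theta_i|\le Z.\tag{15}$$

The next lemma shows that items with similar opponents are ordered correctly, with a margin.

**Lemma 11.** *On the event of Lemma 10, let $i\le K<j$ have full rows with $\|v_i-v_j\|_1\le21\eta$. Then*
$$\sqrt{dL}\,(x_i-x_j)>\eta\sqrt{\max(\ell_i,\ell_j)}.$$

**Proof.** If $\sqrt L(\theta_i-\theta_j)>2Z+1$, this follows from (15). So assume $\sqrt L(\theta_i-\theta_j)\le2Z+1$, and suppose that the conclusion fails. By (15),
$$\sqrt{dL}\,(x_i^\circ-x_j^\circ)\le3\eta\sqrt{\max(\ell_i,\ell_j)}.\tag{16}$$
Fix $\lambda\in(0,1)$. Put $v=\lambda v_i+(1-\lambda)v_j$ and
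$$\Phi(x,s)=dL\sum_bv_b\,\mathsf{KL}_{u_b}(x,s),$$
with $\mathsf{KL}_u$ as in Appendix C.

*Step 1: passing to bins.* First-order optimality of $x_i^\circ$ gives
$$R_i\ge L\sum_kA_{ik}\,\mathsf{KL}_{\theta_k}(x_i^\circ,\theta_i).$$
Call a panel item $k$ *misplaced* if $r_k>\eta$. Every other panel item has its true log-score within $2\eta$ of the midpoint of its bin. By (12), row $i$ has at most $\beta_i/\eta\le C\eta d$ misplaced opponents. By (7), the whole panel contains at most $\eta n$ misplaced items.

By (F3), moving $u$ by at most $2\eta$ changes $\mathsf{KL}_u$ by a factor of at most $e^{2\eta}$. Any move within $[-B,B]$ changes it by a factor of at most $e^{2B}$. Since $\|v_i\|_1\ge\alpha/2$ and $\|v-v_i\|_1\le21\eta$, it follows that
$$\Phi(x_i^\circ,\theta_i)\le(1+C\eta)R_i.$$
The same holds for $j$.

*Step 2: a common point.* We claim that some $x\in[-B,B]$ satisfies
$$H_i+\Phi(x,\theta_i)\le(1+C\eta)\ell_i,\qquad H_j+\Phi(x,\theta_j)\le(1+C\eta)\ell_j.\tag{17}$$
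Suppose first that $x_i^\circ\le x_j^\circ$. Since $\theta_i>\theta_j$, the segment from $x_i^\circ$ to $\theta_i$ meets the segment from $x_j^\circ$ to $\theta_j$. Take $x$ in both. By (F1), moving to $x$ increases neither value of $\Phi$, so (12) gives (17).

If instead $x_i^\circ>x_j^\circ$, take for $x$ the value $x^\circ$ of the item with the smaller $\ell$. For the other item, (16), (14) and the derivative in (F1) show that moving to $x$ increases $\Phi$ by at most $C\eta\max(\ell_i,\ell_j)$. Again (17) follows.

*Step 3: comparison with $D_\lambda$.* Put $\gamma_b=Lg_\lambda(\theta_i,\theta_j;u_b)$. By (F2), $\gamma_b\le(2Z+1)^2/32\le Z^2$. Average the inequalities (17) with weights $\lambda$ and $1-\lambda$. Then use (F2) and the definition of $H$:
$$\begin{aligned}(1+C\eta)\big(\lambda\ell_i+(1-\lambda)\ell_j\big)&\ge\lambda\Big(H_i+\sum_bd_{ib}\gamma_b\Big)+(1-\lambda)\Big(H_j+\sum_bd_{jb}\gamma_b\Big)\\&\ge\sum_b\big(\lambda n_{ib}+(1-\lambda)n_{jb}\big)F_{p'}(\gamma_b)\\&\ge(1-C\eta)D_\lambda(i,j).\end{aligned}$$
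The last line uses (F3) and (F4). At most $5\eta n$ terms of $D_\lambda(i,j)$ belong to items that are misplaced or outside $S_i$, and likewise for $S_j$. Each such term is at most $e^{2B}$ times the average term.

The constant $C$ does not depend on $\lambda$. Hence $\Gamma_K(\delta)\le1+C\eta$, which is a contradiction for small $\eta$. ∎

We now finish the proof on the events of Lemma 10 and Theorem 6.

*Chains do not change side.* Consider an atypical item and another item in the same or an adjacent cell. Both rows are full. Their vectors $v$ differ by at most $2N\rho\le2\eta$ in $\ell_1$ norm, and their values of $\sqrt L\,x$ differ by at most $2\rho=2\eta^3$. If the items were on opposite sides, Lemmas 10(ii) and 11 would make the latter difference exceed $\eta^2$. So they are on the same side.

By Theorem 6, every item therefore carries the rating of a representative from its own side. This representative is thin, typical, or unlinked with $\sqrt L\,|x-\tau|>Z$.

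*Representatives are ordered correctly.* Let $i\le K<j$ be representatives.

- If one is thin, Lemma 10(i) shows that its infinite rating has the correct sign and that the other rating is finite.
- If both are typical, then $\|v_i-v_j\|_1\le21\eta$, and Lemma 11 gives $x_i>x_j$.
- Otherwise both rows are full and one item has $\sqrt L\,|x-\tau|>Z$. By (15), $\sqrt L(x_i-\tau)>-Z$ and $\sqrt L(x_j-\tau)<Z$. These facts give $x_i>x_j$.

So the output is $[K]$. Including the failure probability in Lemma 7, the total error is at most $\delta/2+e^{-c_\eta d}$. This is at most $\delta$ for large $n$ if $c_1\le c_\eta/2$. ∎

## Appendix B. Proof of the Oracle Lower Bounds (Theorem 2)

Constants in this appendix are chosen afresh and depend only on $(\epsilon,\kappa,c_0)$. Shift the log-scores into $[-B,B]$.

For part (a), take $i,j,h_1,h_2$ attaining the minimum in (2). They exist by lower semicontinuity, and $h_1+h_2\le d/2$. For part (b), take $h_1=h_2=0$. With $\ell_i=\log m_i+h_1$ and $\ell_j=\log m_j+h_2$,
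$$D_\lambda(i,j)\le(1-\epsilon)\big(\lambda\ell_i+(1-\lambda)\ell_j\big),\qquad0\le\lambda\le1.\tag{18}$$
Reversing all outcomes exchanges the two sides, so we may assume $\ell_i\le\ell_j$. Note that $\ell_j\le Cd$. In this appendix, $\Delta=\theta_i-\theta_j$.

We will choose sets $U\subseteq\{i,\dots,K\}$ and $V\subseteq\{K+1,\dots,j\}$ and declare some of their items *erased*. We reveal which items are erased and the labels of all other items. The construction will ensure that, given this information and the data, all assignments of the remaining labels to the erased items are equally likely. It may fail on an independent event of probability at most $1/n$. If $N_U,N_V$ count the erased items in $U,V$, then
$$P^*_{\rm e}(w)\ge\Big(1-\frac1n\Big)\,\mathbb E\left[1-\binom{N_U+N_V}{N_U}^{-1}\right].\tag{19}$$
Apart from one subcase in which $U$ is a single item, we will show that
$$\mathbb EN_U\ge c\,m_i^{\epsilon/4}e^{-(1-\epsilon/4)h_1},\qquad\mathbb EN_V\ge c\,m_j^{\epsilon/4}e^{-(1-\epsilon/4)h_2}.\tag{20}$$
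Let $M$ be a large constant.

**Case 1: $L\Delta^2>M$.** Take $\lambda=1-M^{-1/2}$. For large $M$, (F2) and (F4) give
$$D_\lambda(i,j)\ge d\big(1-e^{-\mu\sqrt M/4}\big)\ge(1-\epsilon/4)d.$$
The right side of (18) is at most $(1-\epsilon)\ell_i+\epsilon d/4$. Hence $d\le(1-\epsilon/2)\ell_i$. Since $\ell_i\le\log n+d/2$, we also get $d\le2\log n$.

Let $U=\{i,\dots,K\}$ and $V=\{K+1,\dots,j\}$, and call their isolated items erased. The data do not depend on how these items are labeled. An item is isolated with probability $(1-p)^{n-1}\ge e^{-d}/2$, which gives (20).

Two items are both isolated with probability $(1-p)^{2n-3}$. So $\operatorname{Var}N_U\le\mathbb EN_U+2p(\mathbb EN_U)^2$, and likewise for $N_V$. Both counts decrease when edges are added. By Harris's inequality, the events $N_U\ge1$ and $N_V\ge1$ are positively correlated.

**Case 2: $L\Delta^2\le M$.** By (F2), (F4), and (18) at $\lambda=1/2$,
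$$D_\lambda(i,j)\ge c\lambda(1-\lambda)dL\Delta^2,\qquad dL\Delta^2\le C\ell_j.\tag{21}$$

*Step 1: the sets.* Let $\eta$ be small, and let $\eta'\le\eta/2$ be much smaller. The constants $C$ below depend on neither. Cut $[\theta_j,\theta_i]$ into $\lceil1/\eta\rceil$ equal intervals. By pigeonhole, we can choose $U$ and $V$ of sizes $\lceil\eta'm_i\rceil$ and $\lceil\eta'm_j\rceil$, each with its log-scores in a single interval. Call the case $\ell_i<\sqrt\eta\,\ell_j$ *unbalanced*, and in that case keep only one item of $U$.

Let $W=U\cup V$, and reveal the labels of all items outside $W$. The graph on the remaining labels is independent of how these labels are assigned. Since $|W|\le2\eta'n$, its maximum degree exceeds $\eta d$ with probability at most $n(2e\eta'/\eta)^{\eta d}$. This is at most $1/n$ for small $\eta'$. Condition on such a graph with maximum degree at most $\eta d$.

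*Step 2: independent records.* The *record* of an item $a\in W$ consists of its edges and outcomes against items outside $W$, together with $L\lfloor\eta d\rfloor$ independent exponential variables of rate $w_a$. The records of different items are independent.

A comparison within $W$ can be generated by taking an unused exponential variable from each of the two records and letting the smaller one win. This is the classical race representation of the BTL model. Comparisons outside $W$ carry no information about the unknown labels. We may therefore assume that the scheme observes the labeled records.

Let $P_r$ be the density of a record with log-score $r$. At each fixed record, $\log P_r$ is concave in $r$.

*Step 3: an intermediate law.* Let $s$ and $t$ be log-scores of items in $U$ and $V$, respectively. Define
$$\Psi(\lambda)=-\log\int P_s^\lambda P_t^{1-\lambda},\qquad Q_\lambda=e^{\Psi(\lambda)}P_s^\lambda P_t^{1-\lambda}.$$
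By the monotonicity in (F2), the edges contribute at most $D_\lambda(i,j)$ to $\Psi(\lambda)$. Each exponential variable contributes
$$\log\big(\lambda e^s+(1-\lambda)e^t\big)-\lambda s-(1-\lambda)t\le C\lambda(1-\lambda)\Delta^2.$$
By (18) and (21), for small $\eta$,
$$\Psi(\lambda)\le(1+C\eta)D_\lambda(i,j)\le(1-\epsilon/2)\big(\lambda\ell_i+(1-\lambda)\ell_j\big).\tag{22}$$

Under $Q_\lambda$, different opponents and different exponential variables are independent. Each edge is present with probability at most $p$, and its outcomes are those of an item with log-score $\lambda s+(1-\lambda)t$. The exponential variables have rate $\lambda e^s+(1-\lambda)e^t$.

Let $r,r'\in[\theta_j,\theta_i]$. By the mean value theorem, a present edge to $k$ contributes $L(r-r')(y-\sigma(\tilde r-\theta_k))$ to $\log(P_r/P_{r'})$, where $y$ is the fraction of wins. An exponential variable $X$ contributes $(r-r')(1-e^{\tilde r}X)$. In each term, $\tilde r$ is a deterministic point between $r$ and $r'$. Using $L\Delta^2\le M$, we obtain
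$$\Big|\mathbb E_{Q_\lambda}\log\frac{P_r}{P_{r'}}\Big|\le CdL\Delta|r-r'|,\qquad\operatorname{Var}_{Q_\lambda}\log\frac{P_r}{P_{r'}}\le CdL\Delta^2\le C\ell_j.\tag{23}$$
In particular, $|\Psi''|\le C\ell_j$. Differentiating $\Psi$ shows that its tangent line at $\lambda$ takes the value $\mathrm{KL}(Q_\lambda\|P_s)$ at $1$ and the value $\mathrm{KL}(Q_\lambda\|P_t)$ at $0$.

In the balanced case, choose $\lambda\in[0,1]$ to maximize $\Psi$ minus the right side of (22), and put $Q=Q_\lambda$. First-order optimality places the tangent line below the right side of (22) on all of $[0,1]$. Therefore
$$\mathrm{KL}(Q\|P_s)\le(1-\epsilon/3)\ell_i,\qquad\mathrm{KL}(Q\|P_t)\le(1-\epsilon/3)\ell_j.\tag{24}$$
In the unbalanced case, put $Q=Q_1=P_s$. With $\omega=\eta^{1/4}$, Taylor's theorem and (22) give
$$\mathrm{KL}(Q\|P_t)=-\Psi'(1)\le\frac{\Psi(1-\omega)}\omega+C\omega\ell_j\le\big(1-\epsilon/2+C\eta^{1/4}\big)\ell_j.$$
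So (24) holds in this case too.

*Step 4: erasure.* Let $r$ range over the smallest and largest log-scores of $U$ and of $V$. Let $\mathcal T$ be the set of records for which, at all four values,
$$\log(Q/P_r)\le\mathrm{KL}(Q\|P_r)+\eta\ell_j+C'.$$
By (23) and Chebyshev's inequality,
$$Q(\mathcal T^c)\le\frac{C\ell_j}{(\eta\ell_j+C')^2}.\tag{25}$$
Choose the constant $C'$, depending on $\eta$, so that this is at most $1/2$. Put $Q'=Q(\cdot\mid\mathcal T)$.

By (23), replacing $s$ or $t$ by another log-score from the same set changes the divergences in (24) by at most $C\eta\ell_j$. In the balanced case this is at most $C\sqrt\eta\,\ell_i$. For small $\eta$ we conclude that
$$P_{\theta_a}\ge\pi_UQ'\quad(a\in U),\qquad P_{\theta_a}\ge\pi_VQ'\quad(a\in V),$$
where
$$\pi_U=Q(\mathcal T)e^{-(1-\epsilon/4)\ell_i-C'},\qquad\pi_V=Q(\mathcal T)e^{-(1-\epsilon/4)\ell_j-C'}.$$
These inequalities hold at the extreme log-scores by the definition of $\mathcal T$, and in between by concavity of $\log P_r$. In the unbalanced case $Q=P_s$, so we may and do take $\pi_U=Q(\mathcal T)$ instead.

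We can thus generate the records as follows. Each item is independently *erased* with probability $\pi_U$ or $\pi_V$. An erased item draws its record from $Q'$, and any other item draws from the normalized remainder of its law. Erased records are identically distributed, so (19) applies. The counts $N_U,N_V$ are independent binomial variables. They satisfy (20), except that in the unbalanced case the bound on $N_U$ is replaced by $\mathbb P(N_U=1)=Q(\mathcal T)\ge1/2$.

**Conclusion.** In both cases, the second moment method gives $\mathbb P(N_U\ge1)\ge\frac13\min(1,\mathbb EN_U)$, and likewise for $N_V$. The two events are independent or positively correlated. Hence (19) gives
$$P^*_{\rm e}(w)\ge c\,e^{-(1-\epsilon/4)(h_1+h_2)}.$$
In part (a), this equals $c\,\delta^{1-\epsilon/4}$, which exceeds $\delta$ if $\delta_0$ is small.

In part (b), $m_j\to\infty$, so (20) and the variance bounds give $N_V\to\infty$ in probability. In Case 1 and in the balanced part of Case 2, also $m_i\to\infty$, and $N_U\to\infty$ in probability. In the unbalanced case, $\mathbb P(N_U=1)\to1$ by (25). So the right side of (19) tends to one. ∎

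## Appendix C. Auxiliary Facts and Proofs of the Corollaries

For $s,t,u,x\in[-B,B]$ and $\gamma\ge0$, define
$$\begin{aligned}\mathsf{KL}_u(x,s)&=\phi(s-u)-\phi(x-u)-\sigma(x-u)(s-x)=\int_x^s(s-r)\,\sigma'(r-u)\,dr,\\g_\lambda(s,t;u)&=\lambda\phi(s-u)+(1-\lambda)\phi(t-u)-\phi\big(\lambda s+(1-\lambda)t-u\big),\\F_p(\gamma)&=-\log(1-p+pe^{-\gamma}).\end{aligned}$$
Then (1) reads $D_\lambda(i,j)=\sum_{k=1}^nF_p(Lg_\lambda(\theta_i,\theta_j;\theta_k))$.

**(F1)** Since $\mu\le\sigma'\le1/4$ on $[-2B,2B]$, we have $\mu(x-s)^2/2\le\mathsf{KL}_u(x,s)\le(x-s)^2/8$. Also $\partial_x\mathsf{KL}_u(x,s)=(x-s)\sigma'(x-u)$.

**(F2)** Expanding the definitions gives
$$\lambda\mathsf{KL}_u(x,s)+(1-\lambda)\mathsf{KL}_u(x,t)=g_\lambda(s,t;u)+\mathsf{KL}_u\big(x,\lambda s+(1-\lambda)t\big)\ge g_\lambda(s,t;u).$$
Equality holds at $x=\lambda s+(1-\lambda)t$. So $g_\lambda$ lies between $\mu/2$ and $1/8$ times $\lambda(1-\lambda)(s-t)^2$. Differentiation shows that $g_\lambda$ increases when the interval $[t,s]$ is enlarged.

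**(F3)** Replacing $u$ by $u'$ changes each of $\mathsf{KL}_u$, $g_\lambda$ and $F_p(Lg_\lambda)$ by a factor of at most $e^{|u-u'|}$. This holds because $\log\sigma'$ is 1-Lipschitz, and $F_p$ is increasing and concave with $F_p(0)=0$.

**(F4)** We have $p(1-e^{-\gamma})\le F_p(\gamma)\le\min\{p\gamma,-\log(1-p)\}$. Also $F_{p'}\ge(1-\eta)F_p$. For $p=1$ this is trivial. For $p<1$, note that $\partial_\gamma F_p=\sigma(\log\frac p{1-p}-\gamma)$ and that the odds of $p'$ are $1-\eta$ times those of $p$.

**(F5)** Let $x_1,x_2$ maximize differentiable concave functions $f_1,f_2$ on a closed interval, where $f_2$ is strongly concave with modulus $m$. Then $|x_1-x_2|\le|f_1'(x_1)-f_2'(x_1)|/m$. Indeed, the optimality conditions give $m(x_2-x_1)^2\le(f_2'(x_1)-f_1'(x_1))(x_2-x_1)$.

**(F6)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by one in absolute value. If $\max_k\sum_l\mathbb EX_{kl}^2\le d$, then $\mathbb P(\|X\|\ge C\sqrt d+t)\le ne^{-t^2/C}$ for all $t\ge0$, with $C$ universal.

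**(F7)** (Finner, 1992.) Let $E_1,\dots,E_n$ be events determined by independent variables, where each variable affects at most two of the events. Then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/2}$.

**Proof of Corollary 3.** Use Theorems 1 and 2 with $\epsilon/4$ in place of $\epsilon$. By Theorem 2, $\Gamma_K(\delta)>1-\epsilon/4$ at rate $p$. The function $p\mapsto F_p(\gamma)$ is convex and vanishes at zero, so $F_{(1+\epsilon)p}\ge(1+\epsilon)F_p$. At rate $(1+\epsilon)p$, therefore,
$$\Gamma_K(\delta)\ge(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/4,$$
and Theorem 1 applies. ∎

**Proof of Corollary 4.** Fix $i,j,h_1,h_2$, and put $\ell_i=\log m_i+h_1$ and $\ell_j=\log m_j+h_2$. If the corresponding term of (2) or of (4) is at most $2$, then (F2) and (F4) give
$$L(\theta_i-\theta_j)^2=O\big(\log(n/\delta)/d\big)=o(1).$$
Since $\theta_K\in[\theta_j,\theta_i]$, the integral formula for $\mathsf{KL}_u$, together with (F2) and (F4), gives
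$$D_\lambda(i,j)=(1+o(1))\,\lambda(1-\lambda)\,I(\theta_i-\theta_j)^2/2$$
uniformly in $\lambda$. Finally, Cauchy–Schwarz and its equality case give
$$\sup_{0<\lambda<1}\frac{\lambda(1-\lambda)}{\lambda\ell_i+(1-\lambda)\ell_j}=\big(\sqrt{\ell_i}+\sqrt{\ell_j}\big)^{-2}.\qquad∎$$
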